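# On the number of markers required for genomic prediction under imperfect linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection, the number of markers needed for a good prediction is usually taken to grow almost linearly with the population size $N$. We show that this requirement comes from the additive model and not from the data. We consider a polygenic trait in a Wright–Fisher population, with a chromosome of $T$ Morgans, $G$ generations of random mating, $n$ individuals and $p$ markers. When $p$ exceeds every power of $\log N$, the best accuracy over all predictors converges to an explicit function of $n\log\min(p,G)/(NT)$. Ridge regression on short marker haplotypes attains it. Thus, below saturation, squaring the number of markers is worth exactly a doubling of the training set. The oracle accuracy can be reached with $(\log N)^{1+\epsilon}$ markers, while $(1-\epsilon)\log_2N$ markers are useless. In contrast, every predictor that is additive in the markers has vanishing accuracy when $p=o(N/\log G)$, whatever the training size.

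**Keywords:** Accuracy, Genomic Selection, Haplotype, High Dimension, Identity By Descent, Ridge Regression, Wright–Fisher Model.

## 1. Introduction and background

Genomic Selection (GS) predicts the genotypic value of a candidate from its markers, with a model learned on training (TRN) individuals (Meuwissen et al. (2001)). The quantitative trait loci (QTLs) are rarely among the markers, so the Linkage Disequilibrium (LD) between the two is imperfect. Rabier and Grusea (preprint) showed that the accuracy of Ridge regression is then limited by the projection of the causal signal on the span of the markers. Their motivation was to know how many markers are needed. Their conditions concern the singular value decompositions of the design matrices, and do not provide this number.

The answers in use rest on an effective number $M_e$ of independent chromosome segments, of order $NT$ up to a logarithm (Daetwyler et al. (2008), Goddard (2009)). A panel of $p$ markers is taken to capture a fraction $p/(p+M_e)$ of the genetic variance (Goddard et al. (2011)), and Meuwissen (2009) recommends $p$ proportional to $NT$. These are approximations, of limited reliability in practice (Brard and Ricard (2015), Johnsson (2023)). Random matrix theory gives exact limits for Ridge regression (Dobriban and Wager (2018), Zhao and Zhu (2019)), but for a prescribed covariance and a trait that is linear in the observed variables.

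There is also empirical evidence that additive models waste information on sparse maps. Haplotypes and identity by descent (IBD) can do better there (Calus et al. (2008), Vela-Avitúa et al. (2015)). So can interaction terms, even for an additive trait, a phenomenon called phantom epistasis (de los Campos et al. (2019), Schrauf et al. (2020)). To our knowledge, the best accuracy that a given map allows has not been determined in a model with drift and recombination. We determine it here.

### 1.1. A population model

Generations are indexed by their depth $k$ in the past. Depth $0$ consists of $n$ sampled haploid individuals, and each depth $1,\dots,G$ of $N$ haploid individuals. Those at depth $G$ are the founders. The chromosome has length $T$ Morgans and is identified with $[0,1]$.

Each non-founder results from an independent *meiosis*. It draws two parents independently and uniformly at the next depth, copies the first one from position $0$, and switches parent at the points of a Poisson process of rate $T$ (the crossovers).

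Let $A_i^k(t)$ be the ancestor at depth $k$ of individual $i$ at position $t$. Define the $n\times n$ IBD matrices

$$K^k_{t,ij}=1\{A_i^k(t)=A_j^k(t)\},\qquad K^k=\int_0^1K_t^k\,dt .$$

The $p$ markers have deterministic positions. The founder alleles at the markers are independent and uniform on $\{-1,1\}$.

### 1.2. The trait and the test individual

Each founder $a$ carries an independent standard Brownian motion $\beta_a$, its cumulated QTL effect along the chromosome. The genotypic values and the phenotypes are

$$u_i=\sum_a\int_0^11\{A_i^G(t)=a\}\,d\beta_a(t),\qquad Y=u+\varepsilon,\qquad \varepsilon\sim \mathcal N(0,\lambda I_n).$$

Meioses, marker alleles, effects and $\varepsilon$ are independent. Given the meioses, $u\sim\mathcal N(0,K^G)$. This is the limit of the causal model $Y=X^\star\beta^\star+\varepsilon$ with $m\to\infty$ equally spaced QTLs and independent $\mathcal N(0,1/m)$ effects. The heritability is $h^2=1/(1+\lambda)$.

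Individual $1$ is the test (TST) individual, and $Y_1$ is not observed. The others form the TRN set.

### 1.3. The accuracy and the predictors

The accuracy of a predictor $\hat Y$ is $\rho(\hat Y)=\mathrm{Cor}(\hat Y,u_1)$, computed over all the randomness above. The oracle accuracy is $1$. We denote by $\rho^{opt}$ the supremum of $\rho(\hat Y)$ over all square integrable functions of $Y_2,\dots,Y_n$ and of the markers of the $n$ individuals.

For equally spaced markers we set $\ell=\lceil4\log N\rceil$ and take $p=b\ell$, so that the chromosome splits into $b$ equal blocks of $\ell$ markers. Let $\hat K_{ij}$ be the fraction of blocks on which $i$ and $j$ agree at all $\ell$ markers. The *haplotype Ridge predictor* is

$$\hat Y^{hap}=\hat K_{1,TRN}\,(\hat K_{TRN,TRN}+\lambda I)^{-1}\,Y_{TRN}.$$

It is Ridge regression on the indicators of the block haplotypes. It uses neither the pedigree nor a reference panel.

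Throughout, $T$ and $\lambda>0$ are fixed and

$$N\to\infty,\qquad G\to\infty,\qquad G\le N/(\log N)^7 .$$

### 1.4. Contributions and roadmap

Section 2 gives the limit of $\rho^{opt}$ and shows that $\hat Y^{hap}$ attains it (Theorem 1). Section 3 shows that additive predictors need exponentially more markers (Theorem 2). Section 4 treats the design proposed by Rabier and Grusea, in which the TRN map is denser than the TST map (Theorem 3). Proofs are gathered in Section 5.

The results are asymptotic, with error terms that may decay only logarithmically. We do not treat selection, mutation, genotyping errors, unphased data, or $G$ of order $N$.

## 2. General expression for the optimal accuracy

### 2.1. Results

For $\tau>0$, let

$$\varrho(\tau)=\sqrt{1-e^{-x}},\qquad\text{where } x>0 \text{ solves } x(1+\lambda e^x)=\tau. \tag{1}$$

The function $\varrho$ increases from $0$ to $1$.

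**Theorem 1.** *Assume that $p\ge(\log N)^{1+\epsilon}$ for some fixed $\epsilon>0$, and let $0<\tau<\infty$.*

*(i) Wherever the markers are placed, if $n\log(p\wedge G)/(NT)\to\tau$, then $\limsup\rho^{opt}\le\varrho(\tau)$.*

*(ii) For equally spaced markers, if $n\log(b\wedge G)/(NT)\to\tau$, then $\rho(\hat Y^{hap})\to\varrho(\tau)$.*

*In particular, for equally spaced markers with $\log p/\log\log N\to\infty$,*

$$\frac{n\log(p\wedge G)}{NT}\to\tau\quad\Longrightarrow\quad\lim\rho^{opt}=\lim\rho(\hat Y^{hap})=\varrho(\tau).$$

The proof is given in Section 5.5.

Imperfect LD therefore puts no ceiling on the accuracy. It only changes the effective number of segments, to $NT/\log(p\wedge G)$. For $0<\gamma\le 1$ and within the range of the theorem, $n$ individuals typed at $G^\gamma$ markers are worth $\gamma n$ fully sequenced individuals. Markers in excess of $G$ bring nothing.

For instance, take $h^2=0.5$ and $n\log G/(NT)\to8$. The limiting accuracies with $G$, $G^{1/2}$ and $G^{1/4}$ markers are about $0.88$, $0.80$ and $0.70$.

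Note that $n/N\to0$. With high probability, the TST individual has no TRN relative within any fixed number of generations.

### 2.2. A panel of p markers is worth about p generations of genealogy

Theorem 1 rests on three lemmas. For a depth $g\le G$, set

$$R=(\lambda I+K^g)^{-1},\qquad W=I-\mathrm{diag}(R)^{-1}R,\qquad \check u=WY. \tag{2}$$

By block inversion, $\check u_1$ is the Ridge predictor built on $K^g$ instead of $\hat K$. For $g=G$, it is the optimal predictor when the founder of origin is known at every position, which is what full sequence data provide in this model.

**Lemma 1 (Value of $g$ generations).** *If $g\to\infty$ and $n\log g/(NT)\to\tau\in(0,\infty)$, then $\mathbb E\,\check u_1^2$ and $\mathbb E\,\check u_1u_1$ both tend to $\varrho(\tau)^2$.*

**Lemma 2 (Haplotypes recover the recent genealogy).** *Let the markers be equally spaced, $b\to\infty$, $g=G\wedge\lfloor b/\log b\rfloor$ and $n\log g\asymp N$. Then the nuclear norm of $\hat K-K^g$ has expectation $o(n)$.*

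**Lemma 3 (The older genealogy cannot be exploited).** *Let $p\to\infty$, $g=G\wedge\lceil p\log^2p\rceil$ and $n\log g\asymp N$. There is a $\sigma$-field $\mathcal G$, independent of $\varepsilon$ and symmetric in the $n$ individuals, which contains their markers and all meioses at depths below $g$, and such that*

$$\mathbb E\,\big\|\mathbb E[\varepsilon\mid\mathcal G,Y]-\lambda RY\big\|^2=o(n).$$

The proofs are given in Sections 5.2 to 5.4.

Several ingredients have antecedents. Carmi et al. (2013) derived an approximation $\log b/(NT)$ for the variance of IBD sharing in segments longer than $1/b$, which explains the scale in Lemma 1. Equation (1) is the resolvent equation of the law with $S$-transform $e^{-\tau z}$ (Bercovici and Voiculescu (1992)). We reach it by a Hamilton–Jacobi argument in the spirit of Mourrat (2021), combined with the stability of regularized minimizers used in online learning (Shalev-Shwartz (2012)). Lemma 2 needs a mixing estimate along the chromosome; see Depperschmidt et al. (2015) for a related one. Lemma 3 adapts the projection identity of Stam (1959) for the score of a sum.

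## 3. How many markers are required

**Theorem 2.** *Let $\mathcal V$ be a linear space of functions of the $p$ markers, of dimension $d$ and containing the constants. Let $\hat Y$ be the value, at the TST markers, of an element of $\mathcal V$ chosen in any way from the TRN data. Then, for every $n$,*

$$\rho(\hat Y)^2\le\frac GN+C\sqrt{\frac{d\log G}{N}},$$

*where $C$ depends only on $T$.*

The proof is given in Section 5.6.

With $d=p+1$, this covers Ridge regression on the markers, the LASSO, Bayesian additive regressions and the modified predictor studied by Rabier and Grusea. All have vanishing accuracy when $p=o(N/\log G)$. With $p=N^{\gamma}$ and $0<\gamma<1$, the entire accuracy in Theorem 1 is thus due to phantom epistasis.

**Corollary 1.** *Fix $\epsilon>0$.*

*(i) If $p\le(1-\epsilon)\log_2N$, then $\rho^{opt}\to0$ for every $n$.*

*(ii) If $p\ge(\log N)^{1+\epsilon}$ and the markers are equally spaced, then $\rho^{opt}\to1$ if and only if $n\log(p\wedge G)/N\to\infty$. Likewise, $\rho^{opt}\to0$ if and only if this ratio tends to $0$.*

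Part (i) is Theorem 2 with $d=2^p$. Part (ii) follows from Theorem 1 along subsequences, because $\rho^{opt}$ is nondecreasing in $n$ and $\log(b\wedge G)\asymp\log(p\wedge G)$.

Theorem 1(ii) concerns a predictor linear in $Y$, and the proof of Theorem 2 uses only the covariance of $u$ given meioses and markers. Both therefore also hold for any number of QTLs at independent uniform positions, with any fixed effects such that $\|\beta^\star\|=1$.

## 4. Prediction when the TRN map is denser than the TST map

The factor $\log p$ in Theorem 1 is a cost of the TRN map only.

**Theorem 3.** *Let $n\log G/(NT)\to\tau\in(0,\infty)$, and suppose that $A_i^G(\cdot)$ is known for the TRN individuals. Suppose that all individuals are typed at $\ell'$ independent uniform positions in each of $b$ equal blocks, where $\ell'/\log N\to\infty$ and $b/\log G\to\infty$. Then some predictor has accuracy tending to $\varrho(\tau)$, the optimal value for a sequenced TST individual.*

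The proof is given in Section 5.7. It quantifies a known practice, imputation from long shared haplotypes (Kong et al. (2008), Habier et al. (2009)).

## 5. Proofs

### 5.1. Notation and two-locus estimates

We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A prime denotes transposition when applied to a matrix or vector. Constants $C$ do not depend on $N$, which is taken large. A random matrix is *bounded* if its operator norm is at most $C$. For $A,B\succeq0$, the resolvent identity gives

$$\|(\lambda I+A)^{-1}-(\lambda I+B)^{-1}\|_F^2\le C\min(\|A-B\|_F^2,\ \|A-B\|_*). \tag{3}$$

Let $J$ be the all-ones matrix, $F=G/N$, and $\mathcal F_k$ the $\sigma$-field of the meioses at depths below $k$. A *lineage* is a path $k\mapsto A_i^k(t)$. Two lineages at the same position coalesce within $k$ generations with probability $f_k=1-(1-1/N)^k\le F$. Hence

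$$\mathbb E[uu'\mid\mathcal F_g]=(1-f_{G-g})K^g+f_{G-g}J. \tag{4}$$

For positions $s,t$, let $c=(1-e^{-2T|s-t|})/2\asymp|s-t|$. A meiosis sends $s$ and $t$ to one uniform parent with probability $1-c$, and to two independent uniform parents otherwise.

Let $Z_t^k$ be the matrix with entries $1\{A_i^k(t)=a\}$, so that $K_t^k=Z_t^kZ_t^{k\prime}$. Set $\Delta_t^k=K_t^{k+1}-K_t^k$, $\Delta^k=\int\Delta_t^k\,dt$ and $\alpha_k=(1-1/N)^{-k}\le2$. Then $\mathbb E[\Delta_t^k\mid\mathcal F_k]=(J-K_t^k)/N$. Let $\nu_k$ be the number of distinct ancestors of the sample at depth $k$ at a given position.

**Lemma 4.** *Let $n\le N$ and $k\le G$.*

*(a) For $k\ge1$, $\mathbb E\nu_k\le4N/k$ and $\mathbb E\nu_k^2\le CN^2/k^2$.*

*(b) $\mathbb P(A_i^k(s)=A_j^k(t))\le1_{i=j}(1-c)^k+\vartheta_k$, where $\vartheta_k=\min(k,1/c)/N$.*

*(c) For $k<G$, $j\in\{2,3\}$ and measurable $E\subset[0,1]^2$,*

$$\iint_E\mathbb E[\Delta^k_{s,12}\Delta^k_{t,1j}]\le\frac{1_{j=2}}N\iint_E(1-c)^{2k}+\frac C{N^2}.$$

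*(d) $\mathrm{Var}(K^k_{12})\le C\log(k+1)/N$.*

*Proof.* (a) By Bonferroni's inequality, $\mathbb E[\nu_{k+1}\mid\nu_k]\le\nu_k-\nu_k(\nu_k-1)/(3N)$. So $y_k=\mathbb E\nu_k-1$ satisfies $y_{k+1}\le y_k-y_k^2/(3N)$, and $y_k\le3N/k$. For the second moment, use $\nu_k^2\le\nu_{\lfloor k/2\rfloor}\nu_k$ and the Markov property.

(b) This probability satisfies $y_{k+1}\le(1-c)y_k+1/N$.

(c) Consider the lineages of $1,2$ at $s$ and of $1,j$ at $t$. Let $B_k$ be the event that at depth $k$ they occupy two individuals, each carrying one lineage of each position.

The event $B_{k+1}$ can occur in two ways: $B_k$ holds and neither individual recombines between $s$ and $t$, or some independently drawn parents coincide. Two coincidences are needed when the four lineages were in distinct individuals. By (b),

$$\mathbb P(B_{k+1})\le(1-c)^2\,\mathbb P(B_k)+\frac CN\big((1-c)^k+\vartheta_k+1/N\big).$$

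Therefore $\mathbb P(B_k)\le1_{j=2}(1-c)^{2k}+Ck(1-c)^k/N+C\vartheta_k^2$. The last two terms have integral $O(1/N)$. Finally, both pairs coalesce at the next step with probability at most $1/N$ on $B_k$, and at most $1/N^2$ outside $B_k$.

(d) The process $\alpha_k(1-K^k_{12})$ is a martingale. By (c), its increments have variance at most $C/(N(k+1))$. ∎

In particular, if $n\log g\le CN$ and $k\le g$, then

$$K^k=(1-f_k)I+f_kJ+\Xi^k,\qquad\mathbb E\|\Xi^k\|_F^2\le Cn. \tag{5}$$

### 5.2. Proof of Lemma 1

We compute a log-determinant by adding one generation at a time.

**Step 1: martingales.** Let $\Pi=I-J/n$ and $M_t^k=\alpha_k\Pi K_t^k\Pi$. This is a positive semidefinite martingale with trace at most $2n$. Its increments are

$$D_t^k=\alpha_{k+1}\Pi\big(\Delta_t^k-\mathbb E[\Delta_t^k\mid\mathcal F_k]\big)\Pi.$$

For a function $w$, write $M^k(w)=\int w(t)M_t^k\,dt$, define $D^k(w)$ likewise, and let $M^k=M^k(1)$. By (5), $\mathbb E\|M^k\|_F^2\le Cn$.

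For a symmetric matrix $S$, put $Q=\alpha_kZ_s^{k\prime}\Pi S\Pi Z_t^k$ and $m_k^S(s,t)=\mathrm{tr}\,Q$. The entries of $Q$ sum to zero, and $\iint\|Q\|_F^2=\mathrm{tr}(SM^kSM^k)$.

Let $\pi_a(t)$ be the parent of the depth-$k$ individual $a$ at position $t$. Then

$$m_{k+1}^S(s,t)=(1-1/N)^{-1}\sum_{a,a'}Q_{aa'}1\{\pi_a(s)=\pi_{a'}(t)\}.$$

For $a\ne a'$, the indicator has mean $1/N$ given either meiosis. Indicators attached to different sets $\{a,a'\}$ are therefore uncorrelated. Moreover, for $a\neq a'$, the indicators of $\pi_a(s)=\pi_{a'}(s)$ and of $\pi_a(t)=\pi_{a'}(t)$ have covariance $(1-c)^2(N-1)/N^2$.

Hence, for $\mathcal F_k$-measurable $S$ and $w\ge0$, with $D=D^k(w)$,

$$\mathbb E[m^S_{k+1}\mid\mathcal F_k]=(1-c)\,m_k^S,\qquad\mathrm{Var}(m^S_{k+1}\mid\mathcal F_k)\le C(c+1/N)\|Q\|_F^2, \tag{6}$$

$$\mathbb E[\mathrm{tr}(SDSD)\mid\mathcal F_k]=\frac1{N-1}\iint w(s)w(t)(1-c)^2\big\{(m_k^S)^2+O(\|Q\|_F^2)\big\}. \tag{7}$$

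Taking $s=t$ in (6) gives, for $S\succeq0$,

$$\mathbb E\big[(\mathrm{tr}\,SD_t^k)^2\mid\mathcal F_k\big]\le C(\mathrm{tr}\,SM_t^k)^2/N. \tag{8}$$

Now let $S$ be bounded and $\mathcal F_j$-measurable, with $j<k\le g$. Iterating (6) and using $c(1-c)^{2r}\le1/(r+1)$, we get in $L^2([0,1]^2)$

$$\mathbb E\|m_k^S-(1-c)^{k-j}m_j^S\|^2\le Cn\log N=o(n^2/k). \tag{9}$$

We also need the following fact, for any bounded symmetric random $S$:

$$\mathbb E\|S\|_F^2=o(n)\quad\Longrightarrow\quad\mathbb E\|m_k^S\|^2=o(n^2/k). \tag{10}$$

To prove it, split $S$ into positive and negative parts, and assume $S\succeq0$. Then $0\preceq m_k^S\preceq Cm_k^I$ as integral operators, so $\|m_k^S\|^2\le C\langle m_k^S,m_k^I\rangle$. Write $m_k^I=(n-1)(1-c)^k+e$, and use $2|m_k^S(s,t)|\le m_k^S(s,s)+m_k^S(t,t)$. This gives

$$\|m_k^S\|^2\le C(n/k)\|S\|_F\|M^k\|_F+C\|e\|^2,$$

and (9) with $j=0$ bounds $e$.

**Step 2: slow variation.** For a bounded function $\xi$ on $[0,1]$ and $w=e^\xi$, define

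$$R_k(\xi)=(\lambda I+M^k(w))^{-1},\qquad\Phi_k(\xi)=-\tfrac1n\log\det R_k(\xi),$$

$$v_k(\xi)(t)=\tfrac1n\,w(t)\,\mathrm{tr}\big(R_k(\xi)M_t^k\big).$$

The function $v_k$ is the $L^2$ gradient of $\Phi_k$, and $0\le v_k\le2e^\xi/\lambda$. The map $t\mapsto M_t^k$ is a step function. By the Cauchy–Binet formula, $\det(\lambda I+M^k(w))$ is a polynomial with nonnegative coefficients in the integrals of $e^\xi$ over the steps. Hence $\Phi_k$ is convex.

Let $k_0=\lceil\log g\rceil$. For $k_0\le k<g$, set $j=\lfloor k/k_0\rfloor$ and $\delta_k=n/(NTk)$. Then $\sum_k\delta_k\to\tau$. All estimates below are uniform in these $k$.

Call $\xi$ *admissible at $k$* if it is $\mathcal F_k$-measurable, $|\xi|\le C$, and $\mathbb E\|\xi-\xi^\circ\|^2=o(1)$ for some $\mathcal F_j$-measurable $\xi^\circ$ with $|\xi^\circ|\le C$. In Steps 2 to 5, $\xi$ is admissible, $R=R_k(\xi)$ and $R^\circ=R_j(\xi^\circ)$. We claim that

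$$\mathbb E\|R-R^\circ\|_F^2=o(n),\qquad\mathbb E\|v_k(\xi)-v_j(\xi^\circ)\|^2=o(1). \tag{11}$$

With $w^\circ=e^{\xi^\circ}$, Lemma 4(c) gives

$$\mathbb E\|M^k(w^\circ)-M^j(w^\circ)\|_F^2\le Cn^2(\log k_0)/N=o(n).$$

Also $\|M^k(w-w^\circ)\|_*\le Cn\|\xi-\xi^\circ\|$. The first claim follows from (3).

For the second claim, an $L^1$ bound suffices because $v_k$ and $v_j$ are bounded. We have $\int|\mathrm{tr}((R-R^\circ)M_t^k)|\,dt\le\|R-R^\circ\|_F\|M^k\|_F$. By (8), $\mathrm{tr}(R^\circ(M_t^k-M_t^j))$ has second moment at most $Cn^2k/N$. This proves (11).

The same argument applies to $(j,k)=(0,k_0)$ and deterministic $\xi$. It then also gives $\mathbb E|\Phi_{k_0}(\xi)-\Phi_0(\xi)|\to0$.

**Step 3: small increments.** Let $D=D^k(w)$ and $R^\theta=(R^{-1}+\theta D)^{-1}$ for $0\le\theta\le1$. Note that $0\preceq R^\theta\preceq I/\lambda$. By Lemma 4(c), $\mathbb E\|D\|_F^2\le Cn\delta_k$. We claim that

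$$\mathbb E\sup_\theta\|(R^\theta-R)D\|_F^2=o(n\delta_k). \tag{12}$$

Let $r_i$ be the row sums of the nonnegative matrix $\Delta^k$, and fix $\epsilon>0$. In $\int w\Delta_t^k\,dt$, set apart the rows and columns with $r_i>\epsilon$. The rest has operator norm at most $C\epsilon$, and the conditional mean has operator norm at most $Cn/N$. Thus $D=D_1+D_2$, with

$$\|D_1\|_{op}\le C(\epsilon+n/N),\qquad\|D_2\|_F^2\le C\sum_{i,i'}(\Delta^k_{ii'})^21\{r_i>\epsilon\}.$$

Write $(\Delta_{12}^k)^2$ as a double integral and split it at $|s-t|=L/k$. Lemma 4(c) yields

$$\mathbb E\big[(\Delta^k_{12})^21\{r_1>\epsilon\}\big]\le\frac{2L}{k\epsilon}\mathbb E[\Delta^k_{12}r_1]+\frac{Ce^{-L/C}}{Nk}+\frac C{N^2},$$

and $\mathbb E[\Delta^k_{12}r_1]\le C(1/k+n/N)/N=o(1/N)$. Letting $L\to\infty$, we get $\mathbb E\|D_2\|_F^2=o(n\delta_k)$. Since

$$\|(R^\theta-R)D\|_F\le C\|D\|_F\|D_1\|_{op}+C\|D_2\|_F,$$

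(12) follows by letting $\epsilon\to0$.

**Step 4: the effect of one generation.** With $v=v_k(\xi)$, we show that

$$\mathbb E\Big(\int v\Big)^2-o(1)\ \le\ \frac2{\delta_k}\,\mathbb E[\Phi_k(\xi)-\Phi_{k+1}(\xi)]\ \le\ \mathbb E\int v^2+o(1). \tag{13}$$

By Taylor's formula,

$$n(\Phi_{k+1}-\Phi_k)(\xi)=\mathrm{tr}(RD)-\int_0^1(1-\theta)\,\mathrm{tr}(R^\theta DR^\theta D)\,d\theta.$$

The first term is centered. By (12) and (7), the middle term of (13) equals

$$\frac{kT}{n^2}\,\mathbb E\iint w(s)w(t)(1-c)^2(m_k^R)^2+o(1).$$

By (9), (10) and (11), we may replace $m_k^R$ by $(1-c)^{k-j}m$, where $m=m_j^{R^\circ}$.

The kernel $m$ is the Gram kernel of the matrices $(\alpha_jR^\circ)^{1/2}\Pi Z_t^j$. Therefore

$$0\le m(s,s)m(t,t)-m(s,t)^2\le Cn\|Z_s^j-Z_t^j\|_F^2.$$

The right side has mean at most $Cn^2jc$. Since $j=o(k)$, we may replace $m(s,t)^2$ by $m(s,s)m(t,t)$. Using (11) again, we are left with

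$$\mathbb E\iint\mathcal K(s,t)v(s)v(t)+o(1),\qquad\mathcal K=kT(1-c)^{2(k-j+1)}.$$

The kernel $\mathcal K$ is positive semidefinite, being a multiple of a power of $(1+e^{-2T|s-t|})/2$. Its row integrals are at most $1+o(1)$ and tend to $1$ at interior points. Schur's test gives the upper bound in (13). The inequality $\langle v,\mathcal K1\rangle^2\le\langle v,\mathcal Kv\rangle\langle1,\mathcal K1\rangle$ gives the lower bound.

**Step 5: stability of the gradient.** We claim that

$$\mathbb E\|v_{k+1}(\xi)-v_k(\xi)\|^2\le C/k^2+C/N+o(\delta_k). \tag{14}$$

Up to the factor $w(t)/n$, the difference at $t$ is

$$\mathrm{tr}(R^1D_t^k)-\mathrm{tr}(RM_t^kRD)-\mathrm{tr}(SM_t^k),\qquad S=(R^1-R)DR.$$

Let $n_a$ be the number of sampled descendants of $a$ at position $t$. The first term is at most

$$C\|D_t^k\|_*\le\frac{Cn}N+C\sum_{a\ne a'}1\{\pi_a(t)=\pi_{a'}(t)\}\sqrt{n_an_{a'}}$$

in absolute value. Given $\mathcal F_k$, this sum has mean at most $n\nu_k/N$ and variance at most $2n^2/N$. By Lemma 4(a), its second moment is at most $Cn^2(k^{-2}+N^{-1})$.

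The second term has second moment at most $Cn^2/N$. This follows from (8), Minkowski's inequality and $\mathrm{tr}(RM_t^kRM^k(w))\le2n/\lambda$.

For the third term, $(\mathrm{tr}\,SM_t^k)^2\le2n\,\mathrm{tr}(SM_t^kS')$. Since $RM^kR$ is bounded, the integral over $t$ is at most $Cn\|(R^1-R)D\|_F^2$, and (12) applies. This proves (14). The right side of (14) sums to $o(1)$ over $k_0\le k<g$.

**Step 6: the limit.** Let $x$ be as in (1) and $q=x/\tau=e^{-x}/(\lambda+e^{-x})$. Set

$$\phi(\lambda,\tau)=\min_y\Big\{\log(\lambda+e^{-y})+\frac{y^2}{2\tau}\Big\}=\log(\lambda+e^{-x})+\frac{\tau q^2}2.$$

We prove that $\mathbb E\Phi_g(0)\to\phi$.

*Upper bound.* Take the constant functions $\xi_k=-q\sum_{l=k}^{g-1}\delta_l$, and let $\bar v=\int v_k(\xi_{k+1})$. By convexity and (13),

$$\mathbb E[\Phi_{k+1}(\xi_{k+1})-\Phi_k(\xi_k)]\le\delta_k\,\mathbb E[q\bar v-\bar v^2/2]+o(\delta_k)\le\delta_kq^2/2+o(\delta_k).$$

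Since $\mathbb E\Phi_{k_0}(\xi_{k_0})\to\log(\lambda+e^{-x})$, summation gives $\limsup\mathbb E\Phi_g(0)\le\phi$.

*Lower bound.* Fix $\eta>0$. Now let $\xi_k$ minimize

$$\Phi_k(\xi)-q\int\xi+\frac\eta2\|\xi\|^2,$$

and call $\Psi_k$ the minimum. Averaging $\xi$ over each step of $M_t^k$ does not increase this functional. The problem is thus finite dimensional and $\eta$-strongly convex. Its minimizer is $\mathcal F_k$-measurable and satisfies $v_k(\xi_k)=q-\eta\xi_k$.

Together with $0\le v_k\le2e^\xi/\lambda$, this gives

$$-C_0\le\xi_k\le q/\eta,\qquad v_k(\xi_k)\le q+\eta C_0,\qquad\text{where } C_0=|\log(q\lambda/2)|.$$

By strong convexity, $\|\xi_k-\xi_j\|\le\|v_k(\xi_j)-v_j(\xi_j)\|/\eta$. So $\xi_k$ is admissible, by (11) with $\xi=\xi^\circ=\xi_j$. Strong convexity also gives

$$\Psi_{k+1}-\Psi_k\ge\Phi_{k+1}(\xi_k)-\Phi_k(\xi_k)-\frac1{2\eta}\|v_{k+1}(\xi_k)-v_k(\xi_k)\|^2.$$

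The same inequality between depths $0$ and $k_0$ gives $\mathbb E\Psi_{k_0}\ge\Psi_0-o(1)$. Since $\xi_0$ is constant,

$$\Psi_0\ge\min_y\{\log(\lambda+e^y)-qy\}-o(1)=\phi+\tau q^2/2-o(1).$$

Summing with (13) and (14),

$$\mathbb E\Phi_g(0)\ge\mathbb E\Psi_g\ge\phi+\frac{\tau q^2}2-\frac\tau2(q+\eta C_0)^2-o(1).$$

It remains to let $\eta\to0$.

**Step 7: conclusion.** We return to $R$ as in (2). Let $L_n=\mathbb E\log\det(\lambda I+K^g)$. Removing $\Pi$ changes the log-determinant by at most $\log(1+n/\lambda)$, and $\alpha_g\to1$. Hence $L_n/n\to\phi(\lambda,\tau)$, for all $\lambda,\tau>0$.

The function $L_n$ is concave in $\lambda$. It is also concave in $n$, because $L_n-L_{n-1}=-\mathbb E\log R_{11}$ and the Schur complement $1/R_{11}$ decreases when individuals are added. Limits of concave functions may be differentiated, so

$$\mathbb ER_{11}\to\partial_\lambda\phi=\frac1{\lambda+e^{-x}},\qquad-\mathbb E\log R_{11}\to\partial_\tau(\tau\phi)=\log(\lambda+e^{-x}).$$

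Thus $y=(\lambda+e^{-x})R_{11}$ satisfies $\mathbb E[y-1-\log y]\to0$, and $y\to1$ in probability. Note that $\lambda\le1/R_{11}\le1+\lambda$.

Finally, the matrices $WK^g$ and $W(K^g+\lambda I)W'$ both have diagonal entries $1+\lambda-1/R_{ii}$, and $W$ is bounded. By (4) and exchangeability, $\mathbb E\check u_1u_1$ and $\mathbb E\check u_1^2$ both equal $1+\lambda-\mathbb E[1/R_{11}]+O(F)$. This tends to $1-e^{-x}$. ∎

### 5.3. Proof of Lemma 2

**Step 1: a mixing estimate.** Let $L$ and $L'$ be two sets of at most $\ell+1$ positions. Assume that their convex hulls have length at most $1/b$ and are separated by a gap of length $d>0$. Assume also that $d\ge1/b$, unless $L$ is a single point. Let $c\asymp d$ be the recombination probability across the gap.

Let $U\in[-1,1]$ be a function of the coalescence depths and marker agreements of individuals $1$ and $2$ on $L$. Let $U'$ be such a function on $L'$. Given $\mathcal F_G$, they are independent. With $h_k=\mathbb E[U\mid\mathcal F_k]$ and $h'_k=\mathbb E[U'\mid\mathcal F_k]$, we thus have

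$$\mathrm{Cov}(U,U')=\sum_{k<G}\mathbb E\,\mathrm{Cov}(h_{k+1},h'_{k+1}\mid\mathcal F_k).$$

Call an individual *shared* if it carries a lineage of $1$ or $2$ from $L$ and also one from $L'$. Let $\kappa_k$ be the number of shared individuals at depth $k$, so that $\kappa_0=2$.

Work given $\mathcal F_k$. The covariance is unchanged if $h_{k+1}$ and $h'_{k+1}$ are averaged over the meioses of the other individuals. Let $\Omega$ be the event that the $2\kappa_k$ parents drawn by the shared individuals are distinct, so that $\mathbb P(\Omega^c\mid\mathcal F_k)\le2\kappa_k^2/N$.

On $\Omega$, by symmetry of the labels, each average depends only on the crossovers in its own hull. The two averages are then independent. The law of total covariance gives

$$|\mathrm{Cov}(h_{k+1},h'_{k+1}\mid\mathcal F_k)|\le\frac{C\kappa_k^2}N\max_{E\in\{\Omega,\Omega^c\}}\mathbb E\big[|h_{k+1}|\ \big|\ \mathcal F_k,E\big]. \tag{15}$$

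We next bound $\kappa_k$, which never exceeds $2\ell+2$. Outside an event of probability $C\ell^2/N$, all parents drawn by carriers of these lineages are distinct. Each shared individual then produces, independently, a number $\chi\in\{0,1,2\}$ of shared parents.

We have $\mathbb P(\chi=0)\ge ce^{-2T/b}$. The event $\chi=2$ requires a crossover in each hull, so its probability is $o(c)$. Hence $\mathbb E\chi\le\mathbb E\chi^2\le1-c/2$, and

$$\mathbb E[\kappa_{k+1}^2\mid\mathcal F_k]\le(1-c/2)\kappa_k^2+C\ell^4/N. \tag{16}$$

Since $\ell^4F\to0$, it follows that

$$\sum_{k<g}\mathbb E\kappa_k^2\le C\min(g,1/d),\qquad\sum_{g\le k<G}\mathbb E\kappa_k^2\le\frac Cd\big(e^{-gd/C}+o(1)\big). \tag{17}$$

In particular, $|\mathrm{Cov}(U,U')|\le C/(Nd)$.

**Step 2: the probability of a match.** In a block, choose markers $s_1<\dots<s_{r+1}$, with $r=\lfloor\ell/2\rfloor$ and $s_{i+1}-s_i=\lceil\ell/(4i^2)\rceil/p$. They fit in the block because $\pi^2/24+1/2<1$.

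Let $P_i$ be the probability that $1$ and $2$ agree at $s_i,\dots,s_{r+1}$. Agreement at one marker has probability at most $0.6$, and the gap after $s_i$ is at least $1/(4bi^2)$. Step 1 gives $P_i\le0.6P_{i+1}+Cbi^2/N$. A match on the whole block thus has probability at most

$$0.6^{\,r}+Cb/N=O(b/N).$$

**Step 3: the variance.** Fix $y\in(0,1)$ and let $t_B=(B-1+y)/b$ for $1\le B\le b$. Put

$$U_B=1\{1\text{ and }2\text{ match on block }B\}-K^g_{t_B,12}.$$

Then $\hat K_{12}-K^g_{12}$ is the average over $y$ of $b^{-1}\sum_BU_B$. By Step 2, $\mathbb EU_B^2\le Cb/N$. Equal or adjacent blocks therefore contribute $O(1/N)$ to the variance of $b^{-1}\sum_BU_B$.

For other pairs $B,B'$, apply Step 1, with $L$ made of $t_B$ and the markers of $B$. Let $\sigma$ be the first $k+1$ such that a depth-$k$ carrier of an $L$-lineage has a crossover in the hull of $L$. Before $\sigma$ there are at most two such carriers. So $\sigma$ has hazard at most $2T/b$, independently of $\Omega$, and $\kappa_\sigma\le4$.

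Suppose that $k+1\le g$ and $k+1<\sigma$. At depth $k+1$, the two individuals have coalesced either on all of $L$, and then $U_B=0$, or nowhere on $L$. In both cases $|h_{k+1}|\le2^{-\ell}+(\ell+1)F=o(1)$. For $k<g$, the maximum in (15) is thus at most $o(1)+1\{\sigma\le k\}$.

Restarting (16) at $\sigma$ gives

$$\mathbb E\sum_{\sigma\le k<g}\kappa_k^2\le C\,\mathbb P(\sigma\le g)\min(g,1/d),\qquad\mathbb P(\sigma\le g)\le2Tg/b=o(1).$$

Together with (17),

$$N\,|\mathrm{Cov}(U_B,U_{B'})|\le o(1)\min(g,1/d)+1_{g<G}\frac Cd\big(e^{-gd/C}+o(1)\big),$$

where $d\ge(|B-B'|-1)/b$. We now average over $B$ and $B'$. The first term contributes $o(\log g)$. The second is present only if $g=\lfloor b/\log b\rfloor$, and it contributes $O(\log\log b)+o(\log b)=o(\log g)$.

These bounds are uniform in $y$. Hence $\mathrm{Var}(\hat K_{12}-K^g_{12})=o(\log g/N)=o(1/n)$.

Both matrices have unit diagonal, and $\mu=\mathbb E(\hat K_{12}-K^g_{12})$ satisfies $|\mu|\le2^{-\ell}+(\ell+1)F$. So $\hat K-K^g=\mu(J-I)+E$ with $\mu\to0$ and $\mathbb E\|E\|_F^2=o(n)$. Its nuclear norm is at most $2n|\mu|+\sqrt n\|E\|_F$. ∎

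### 5.4. Proof of Lemma 3

If $g=G$, let $\mathcal G$ be generated by all meioses and marker alleles. Given $\mathcal G$, the pair $(u,\varepsilon)$ is Gaussian and the error is zero. From now on $g<G$, so that $p\log g/g\to0$.

**Step 1: revealing a few ancestors.** For an individual $a$ at depth $g$, let $z_a(t)$ be column $a$ of $Z_t^g$. Put $C_a=\int z_az_a'\,dt$, so that $K^g=\sum_aC_a$. By Lemma 4(b),

$$\mathbb E\sum_a(\mathrm{tr}\,C_a)^2=\sum_{i,j}\iint\mathbb P(A_i^g(s)=A_j^g(t))\le n+Cn^2(\log g)/N\le Cn.$$

Call $a$ *bad* if $z_a$ is nonzero at some marker, or if $\mathrm{tr}\,C_a>(\lambda/2)\log\log N$. Call it *good* otherwise. Split $K^g=K^{good}+K^{bad}$ and $u=u^{good}+u^{bad}$ accordingly.

By Lemma 4(a), on average at most $4pN/g$ individuals are bad for the first reason. The Cauchy–Schwarz inequality gives

$$\mathbb E\|u^{bad}\|^2=\mathbb E\,\mathrm{tr}\,K^{bad}\le C\sqrt{npN/g}+Cn/\log\log N=o(n). \tag{18}$$

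Let $\mathcal P$ be generated by the meioses at depths above $g$, the founder alleles and the founder effects. Let $\mathcal G$ be generated by $\mathcal F_g$, $\mathcal P$ and the meioses of the bad individuals. It determines $u^{bad}$ and the markers of the sample. Given $\mathcal G$, the meioses of the good individuals are independent.

**Step 2: reduction to one ancestor.** Call *pieces* of $a$ the maximal intervals on which $z_a$ is constant and nonzero, and let $d_a$ be their number. The matrix $Z_t^g$ changes only at a crossover in an individual that is ancestral to the sample at $t$, and then at most two columns change. By Lemma 4(a),

$$\mathbb E\sum_ad_a\le n+2T\sum_{k<g}\mathbb E\nu_k\le CN\log g\le Cn\log^2N. \tag{19}$$

Let $\Lambda_a$ have the columns $\sqrt{|I|}\,z_a|_I$, one for each piece $I$. Let $\zeta_a$ list the effects carried by $a$ on its pieces, divided by $\sqrt{|I|}$. Then $u=\sum_a\Lambda_a\zeta_a$ and $\Lambda_a\Lambda_a'=C_a$. For good $a$, define

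$$V_a=\Lambda_a\zeta_a+\varepsilon,\qquad\eta_a=\zeta_a-\Lambda_a'\varepsilon/\lambda,\qquad e_a=\mathbb E[\eta_a\mid\mathcal G,V_a].$$

Given $\mathcal G$, the vector $Y$ is a function of $V_a$ and of the other good meioses, which are independent of $(\zeta_a,\varepsilon)$. Hence $\mathbb E[\eta_a\mid\mathcal G,Y]=\mathbb E[e_a\mid\mathcal G,Y]$.

Let $\Lambda$ and $\eta$ be the concatenations over good $a$, and let $R^{good}=(\lambda I+K^{good})^{-1}$. Since $\Lambda\eta=u^{good}-K^{good}\varepsilon/\lambda$,

$$\varepsilon/\lambda=R^{good}(Y-u^{bad})-R^{good}\Lambda\eta.$$

The matrix $R^{good}\Lambda$ is bounded, because $\Lambda\Lambda'=K^{good}$. Therefore

$$\mathbb E\big\|\mathbb E[\varepsilon\mid\mathcal G,Y]-\lambda R^{good}(Y-u^{bad})\big\|^2\le C\,\mathbb E\sum_{a\text{ good}}\|e_a\|^2.$$

Moreover $R^{good}-R=R^{good}K^{bad}R$ and $K^{bad}RK^{bad}\preceq K^{bad}$. By (4),

$$\mathbb E\|(R^{good}-R)Y\|^2\le C\,\mathbb E\,\mathrm{tr}\,K^{bad}+CFn.$$

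In view of (18), it remains to show that $\mathbb E\sum_{a\text{ good}}\|e_a\|^2=o(n)$.

**Step 3: one ancestor.** Condition on $\mathcal F_g$, fix a good $a$ and drop the index. The law $\gamma$ of $\zeta$ is standard Gaussian. The vectors $\eta$ and $V$ are jointly Gaussian and uncorrelated, hence independent. The covariance of $\eta$ is $\Gamma=I+\Lambda'\Lambda/\lambda$.

Let $\mu$ be the conditional law of $\zeta$ given $\mathcal P$. For centered $\varphi\in L^2(\gamma)$,

$$\mathbb E\Big(\int\varphi\,d\mu\Big)^2\le F\int\varphi^2\,d\gamma. \tag{20}$$

Indeed, the left side is $\mathbb E\varphi(\zeta)\varphi(\tilde\zeta)$, where $\tilde\zeta$ comes from an independent copy of the meiosis of $a$. Given all meioses, the pairs $(\zeta_I,\tilde\zeta_I)$ are independent and Gaussian. Their correlation $r_I\in[0,1]$ is the fraction of $I$ inherited from the same founder, and $\mathbb Er_I\le F$. Expanding $\varphi$ in orthonormal Hermite polynomials gives $\sum_{\mathbf k\ne0}\hat\varphi_{\mathbf k}^2\,\mathbb E\prod_Ir_I^{k_I}$, and each of these expectations is at most $F$.

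Let $P_V$ be the law of $V$, and let $\mathcal L(z,y)$ be the density at $y$ of $\mathcal N(\Lambda z,\lambda I)$ with respect to $P_V$. Write $\eta(z,y)=z-\Lambda'(y-\Lambda z)/\lambda$. By Bayes' formula,

$$\mathbb E\|e\|=\mathbb E\int\Big\|\int\eta(z,y)\mathcal L(z,y)\,\mu(dz)\Big\|\,P_V(dy).$$

With $\gamma$ in place of $\mu$, the inner integral is $\mathbb E[\eta\mid V=y]=0$. So (20) gives $(\mathbb E\|e\|)^2\le F\,\mathbb E[\|\eta\|^2\mathcal L(\zeta,V)]$.

To compute this expectation, use the identity

$$\|\zeta\|^2+\|\varepsilon\|^2/\lambda=\eta'\Gamma^{-1}\eta+V'(\lambda I+\Lambda\Lambda')^{-1}V.$$

It shows that $\mathcal L$ times the density of $(\zeta,\varepsilon)$ equals $\det\Gamma$ times the $\mathcal N(0,\Gamma)\otimes\mathcal N(0,\lambda I)$ density at $(\eta,\varepsilon)$. The change of variables has Jacobian one, so $\mathbb E[\|\eta\|^2\mathcal L]=\det\Gamma\cdot\mathrm{tr}\,\Gamma$.

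Also $\mathbb E\|e\|^4\le\mathbb E\|\eta\|^4\le3(\mathrm{tr}\,\Gamma)^2$. By Hölder's inequality,

$$\mathbb E\|e\|^2\le(\mathbb E\|e\|)^{2/3}(\mathbb E\|e\|^4)^{1/3}\le(3F\det\Gamma)^{1/3}\,\mathrm{tr}\,\Gamma.$$

For good $a$, we have $\det\Gamma\le e^{\mathrm{tr}\,C_a/\lambda}\le\sqrt{\log N}$ and $\mathrm{tr}\,\Gamma=d_a+\mathrm{tr}\,C_a/\lambda$. With (19) and $F\le(\log N)^{-7}$,

$$\mathbb E\sum_{a\text{ good}}\|e_a\|^2\le Cn(\log N)^{2-13/6}=o(n).\qquad∎$$

### 5.5. Proof of Theorem 1

Let $g$, $\mathcal G$ and $R$ be as in Lemma 3. In both parts $n\log g\asymp N$, since $\log g\sim\log(p\wedge G)\asymp\log(b\wedge G)$.

(i) Let $\hat Y$ be a predictor with mean $0$ and variance $1$. The variable $\hat Y/R_{11}$ is independent of $\varepsilon_1$, so

$$\mathbb E\Big[\frac{\hat Y}{R_{11}}\,\mathbb E[\varepsilon_1\mid\mathcal G,Y]\Big]=0.$$

By Lemma 3 and exchangeability, $\mathbb E[\varepsilon_1\mid\mathcal G,Y]-\lambda(RY)_1\to0$ in $L^2$. Since $(RY)_1/R_{11}=Y_1-\check u_1$, we obtain, uniformly in $\hat Y$,

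$$\mathbb E[\hat Yu_1]=\mathbb E[\hat YY_1]=\mathbb E[\hat Y\check u_1]+o(1)\le(\mathbb E\check u_1^2)^{1/2}+o(1).$$

Lemma 1 concludes.

(ii) We first show that, for every bounded $\mathcal G$-measurable matrix $S$,

$$\mathbb E\|S\|_F^2=o(n)\quad\Longrightarrow\quad\mathbb E\|SY\|^2=o(n). \tag{21}$$

Fix $L>1$ and let $E$ be the spectral projector of $K^g$ on the eigenvalues above $L$. Its rank is at most $n/L$. By (4) and (5), $\mathbb E\|EY\|^2\le Cn/\sqrt L+o(n)$.

Next, $S(I-E)Y=\tilde S\,\lambda RY$, where $\tilde S=S(I-E)(I+K^g/\lambda)$ is bounded and $\mathbb E\|\tilde S\|_F^2=o(n)$. By Lemma 3 and Jensen's inequality,

$$\mathbb E\|\tilde S\lambda RY\|^2\le2\,\mathbb E\|\tilde S\varepsilon\|^2+o(n)=o(n).$$

Letting $L\to\infty$ proves (21).

Now let $g_1=G\wedge\lfloor b/\log b\rfloor\le g$, so that $\log g_1\sim\log(b\wedge G)$. Let $W_1$ and $\hat W$ be the matrices $W$ of (2) built on $K^{g_1}$ and on $\hat K$. Then $\hat Y^{hap}=(\hat WY)_1$.

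Both kernels are positive semidefinite with unit diagonal, so the diagonal entries of their resolvents lie in $[1/(1+\lambda),1/\lambda]$. By Lemma 2 and (3), the matrix $S=\hat W-W_1$ satisfies the hypotheses of (21). By exchangeability, $\hat Y^{hap}-(W_1Y)_1\to0$ in $L^2$. Lemma 1, applied at depth $g_1$, concludes. ∎

### 5.6. Proof of Theorem 2

Let $\mathcal Q$ be generated by the founder marker alleles and the meioses at depths at least $1$. Given $\mathcal Q$, the markers of a sampled individual are a function of its meiosis $\pi$. Let $\varphi_1,\dots,\varphi_{d'}$, with $d'\le d$, be a $\mathcal Q$-measurable orthonormal basis of the image of $\mathcal V$ in $L^2(\text{law of }\pi)$. Let $u(\pi)$ be the genotypic value produced by $\pi$.

We may assume that $\hat Y$ has mean $0$ and variance $1$. Integrating first over the meiosis of the TST individual and using the Cauchy–Schwarz inequality,

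$$\rho(\hat Y)^2\le\mathbb E\sum_l\langle\varphi_l,u\rangle^2=\mathbb E\Big[K^G_{12}\sum_l\varphi_l(\pi_1)\varphi_l(\pi_2)\Big].$$

The last sum has mean at most $1$ and second moment at most $d$. So $\rho(\hat Y)^2\le f_G+\sqrt{d\,\mathrm{Var}(K^G_{12})}$. It remains to apply Lemma 4(d) to a sample of two individuals. ∎

### 5.7. Proof of Theorem 3

In each block, copy the founder labels of a TRN individual whose markers match those of individual $1$, or of an arbitrary one if there is no match. Let $\tilde u$ be the genotypic value of this mosaic. Let $\omega$ be the length of the set where its labels differ from $A_1^G$. Then $\mathbb E(\tilde u-u_1)^2=2\,\mathbb E\omega$.

Choose $k\le G$ with $\log G=o(k)$ and $k=o(b)$. At the left end of a block, the lineage of $1$ has met no TRN lineage by depth $k$ with probability at most $\mathbb E\nu_k/n\le4N/(nk)=o(1)$. If it has met one, the at most $2k$ meioses involved have no crossover in the block, except with probability at most $2Tk/b=o(1)$. A match therefore exists with probability $1-o(1)$.

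Fix $\epsilon>0$. An individual whose labels differ from $A_1^G$ on a fraction at least $\epsilon$ of the block matches with probability at most $(1-\epsilon/2)^{\ell'}=o(1/n)$. Hence $\mathbb E\omega\to0$.

Let $\mathcal S$ be generated by all meioses, all markers and $Y_{TRN}$. Then

$$\mathbb E[\tilde u\mid\mathcal S]=\tilde k'\,(K^G_{TRN,TRN}+\lambda I)^{-1}Y_{TRN},$$

where $\tilde k$ lists the IBD fractions between the mosaic and the TRN individuals. This predictor uses only the available data. By Jensen's inequality, its $L^2$ distance to $\mathbb E[u_1\mid\mathcal S]$ tends to $0$. The latter is $\check u_1$ with $g=G$, and Lemma 1 concludes. ∎

## References

Bercovici, H. & Voiculescu, D. (1992). Lévy–Hinčin type theorems for multiplicative and additive free convolution. *Pacific Journal of Mathematics*. **153**, 217-248.

Brard, S. & Ricard, A. (2015). Is the use of formulae a reliable way to predict the accuracy of genomic selection? *Journal of Animal Breeding and Genetics*. **132**, 207-217.

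Calus, M.P.L., Meuwissen, T.H.E., de Roos, A.P.W. & Veerkamp, R.F. (2008). Accuracy of genomic selection using different methods to define haplotypes. *Genetics*. **178**, 553-561.

Carmi, S., Palamara, P.F., Vacic, V., Lencz, T., Darvasi, A. & Pe'er, I. (2013). The variance of identity-by-descent sharing in the Wright–Fisher model. *Genetics*. **193**, 911-928.

Daetwyler, H.D., Villanueva, B. & Woolliams, J.A. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS One*. **3**, e3395.

de los Campos, G., Sorensen, D. & Toro, M.A. (2019). Imperfect linkage disequilibrium generates phantom epistasis (& perils of big data). *G3*. **9**, 1429-1436.

Depperschmidt, A., Pardoux, E. & Pfaffelhuber, P. (2015). A mixing tree-valued process arising under neutral evolution with recombination. arXiv:1505.01165.

Dobriban, E. & Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *The Annals of Statistics*. **46**, 247-279.

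Goddard, M. (2009). Genomic selection: prediction of accuracy and maximisation of long term response. *Genetica*. **136**, 245-257.

Goddard, M.E., Hayes, B.J. & Meuwissen, T.H.E. (2011). Using the genomic relationship matrix to predict the accuracy of genomic selection. *Journal of Animal Breeding and Genetics*. **128**, 409-421.

Habier, D., Fernando, R.L. & Dekkers, J.C.M. (2009). Genomic selection using low-density marker panels. *Genetics*. **182**, 343-353.

Johnsson, M. (2023). The big challenge for livestock genomics is to make sequence data pay. arXiv:2302.01140.

Kong, A. et al. (2008). Detection of sharing by descent, long-range phasing and haplotype imputation. *Nature Genetics*. **40**, 1068-1075.

Meuwissen, T.H.E. (2009). Accuracy of breeding values of 'unrelated' individuals predicted by dense SNP genotyping. *Genetics Selection Evolution*. **41**, 35.

Meuwissen, T.H.E., Hayes, B.J. & Goddard, M.E. (2001). Prediction of total genetic value using genome-wide dense marker maps. *Genetics*. **157**, 1819-1829.

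Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue*. **4**, 453-484.

Rabier, C.E. & Grusea, S. (preprint). On the accuracy in high dimensional linear models under imperfect linkage disequilibrium.

Schrauf, M.F. et al. (2020). Phantom epistasis in genomic selection: on the predictive ability of epistatic models. *G3*. **10**, 3137-3145.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*. **4**, 107-194.

Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*. **2**, 101-112.

Vela-Avitúa, S., Meuwissen, T.H.E., Luan, T. & Ødegård, J. (2015). Accuracy of genomic selection for a sib-evaluated trait using identity-by-state and identity-by-descent relationships. *Genetics Selection Evolution*. **47**, 9.

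Zhao, B. & Zhu, H. (2019). Cross-trait prediction accuracy of high-dimensional ridge-type estimators in genome-wide association studies. arXiv:1911.10142.
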